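# The worst-case exponent of an inertial algorithm with componentwise dry friction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The inertial algorithm with dry friction of Adly, Attouch and Le turns into the steepest descent method after finitely many steps. We determine how long this can take on smooth convex functions, uniformly in the dimension. We assume that the damping coefficients satisfy $\gamma\beta<1$ and that the algorithm starts at rest. The upper bounds also require an explicit step size restriction. Let $R$ bound the initial distance to a minimizer, and let $r$ be the friction threshold. For the Euclidean friction $r\|\cdot\|$, the worst-case transition time is of order $R/r$, and the values decrease as $O(R^2/k)$. For the componentwise friction $r\|\cdot\|_1$, both estimates fail for every $\gamma\beta<1$. They become $(R/r)^{2/(1+\sigma)}$ and $R^2k^{-\sigma}$, where $\sigma=\sigma(\gamma\beta)<1$ is determined by an explicit formula. Among bounds uniform in $r$ and in the dimension, these exponents are optimal. As $\gamma\beta\to0$, we have $\sigma\sim\ln 2/\ln(1/\gamma\beta)$, and no even friction potential is asymptotically worse. The proofs rest on a sharp nonlinear Hardy inequality.

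**AMS subject classification** 90C25, 90C60, 65K05, 26D15, 70F40.

**Key words and phrases:** inertial methods; dry friction; Hessian-driven damping; soft thresholding; transition time; lower bounds; Hardy inequality.

## 1 Introduction

In this paper, $\mathcal H$ is a real Hilbert space, and $f:\mathcal H\to\mathbb R$ is a convex function with $L$-Lipschitz gradient which has a minimizer $x^*$. Adly, Attouch and Le [4] discretized, with step size $h>0$, the inclusion

$$\boxed{\ddot x+\gamma\dot x+\partial\phi\big(\dot x+\beta\nabla f(x)\big)+\beta\nabla^2f(x)\dot x+\nabla f(x)\ni0,}$$

whose form goes back to Attouch, Boţ and Csetnek [5]. Their algorithm can be written

$$\text{(IPAHDD-C1)}\qquad\begin{cases}y_{k+1}=\operatorname{prox}_{\frac h{1+\gamma h}\phi}\Big(\dfrac{y_k-(1-\gamma\beta)h\nabla f(x_k)}{1+\gamma h}\Big),\\[2mm] x_{k+1}=x_k-h\beta\nabla f(x_k)+hy_{k+1}.\end{cases}$$

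We start it at rest, that is with $y_0=0$, from a point such that $\|x_0-x^*\|\le R$. We always assume that $\gamma,\beta>0$ and that

$$\theta:=\gamma\beta<1,\qquad\text{and we set }\ \bar\theta:=1-\theta .$$

This is the regime in which the inertial variable $y_k$ reinforces the gradient step. The letters $c,C$ denote positive constants which depend only on $h,\gamma,\beta,L$ and on the exponents under discussion. They never depend on $f$, $R$, $r$ or the dimension.

**Dry friction** As in [2, 4], the potential $\phi$ satisfies $(\mathrm{DF})_r$: it is convex and continuous, $\phi(0)=0$, and $\phi\ge r\|\cdot\|$ with $r>0$. Two basic examples are the Euclidean friction $r\|\cdot\|$ and, on $\mathbb R^d$, the componentwise friction $r\|\cdot\|_1$. The proximal mapping of the latter is coordinatewise soft thresholding. When friction acts on the velocity alone, finite stabilization results were obtained in [2, 3].

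**The transition time** It is proved in [4, Theorem 2.1] that, if $hL\le2\gamma/(1+\gamma\beta)$, then

$$K:=\sup\{k:\ y_k\ne0\}\qquad(\sup\emptyset=0)$$

is finite. From step $K$ on, the algorithm is the steepest descent method. The estimate in [4, Section 2.2], which does not need convexity, provides one index of order at most $1+(R/r)^4$ at which $y_k$ vanishes. Nguyen, Eberhard, Yu and Li [13] extended the finite transition to nonconvex potentials and line searches. For a related system, Adly [1] bounds the stopping time, counted from the moment when the driving force stays uniformly inside $\partial\phi(0)$. To our knowledge, the sharp dependence of $K$ on $R/r$ was not known, nor was the rate of convergence before the transition.

**Nonlinear preconditioning** If $y_k$ is replaced by its equilibrium value, (IPAHDD-C1) becomes a nonlinearly preconditioned gradient method in the sense of [11, 12]. A preconditioner built on soft thresholding appears in [7]. Rates $O(1/k)$ are known for isotropic preconditioners [14], and Proposition 2.1 below is an inertial counterpart. The closest precedent we know for our main result is matching pursuit, where the growth of the iterates in a suitable norm also produces an unusual exponent; see DeVore and Temlyakov [6], and Klusowski and Siegel [10]. No result from these papers is used here.

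**Presentation of the results** For $0<\sigma<1$, set

$$s=\sqrt{1-\sigma^2},\qquad a=\frac{s+1-\sigma}2,\qquad b=\frac{s-1+\sigma}2,\qquad\kappa_\pm=\frac{1\pm s}2,$$

so that $0<b<a<1$, and define

$$\Theta(\sigma)=\max_{w\ge1/b}\ \frac{\dfrac\sigma{2b^2}\Big(\dfrac{b(1+w)}{1+b}\Big)^{1+\sigma}-2w}{\kappa_+w^2-w}.\tag{1.1}$$

We will see that $\Theta$ is an increasing bijection of $(0,1)$. For instance, $\Theta(1/2)\approx0.029$ and $\Theta(4/5)\approx0.19$. Our upper bounds assume

$$h\le\beta,\qquad h\beta L\le1,\tag{1.2}$$

and have the form

$$f(x_k)-\min f\le\frac{CR^2}{(k+1)^\sigma},\qquad K\le C\Big(1+\big(R/r\big)^{\frac2{1+\sigma}}\Big).\tag{$\mathrm R_\sigma$}$$

| Friction | Exponent in $(\mathrm R_\sigma)$ | Optimality |
|---|---|---|
| Euclidean | $\sigma=1$ | The bound on $K$ is attained up to a constant. |
| Componentwise | $\sigma=\Theta^{-1}(\gamma\beta)$ | Both bounds fail for every larger exponent. |
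| Any even potential | any $\sigma\le\frac19$ with $11\sigma^22^{-1/\sigma}\le\gamma\beta$ | The condition is sharp up to a constant factor as $\gamma\beta\to0$. |

The lower bounds hold for every $h>0$, hence also under the step size condition of [4].

The mechanism is as follows. A sliding coordinate responds to the gradient with marginal gain $1/\gamma$, while a stuck coordinate has the smaller gain $\beta$. A convex function can therefore push a coordinate quickly away from its optimal value, and then let it return slowly. Repeating this on longer and longer time scales drives the iterates away from the solution set.

**Contents** Section 2 contains the Lyapunov analysis, treats the Euclidean friction, and reduces $(\mathrm R_\sigma)$ to an inequality of Hardy type. Section 3 proves this inequality for the componentwise friction. Section 4 gives the matching lower bound. Section 5 studies the exponent and general even potentials. Section 6 lists the remaining questions.

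## 2 Convergence properties of (IPAHDD-C1) in the convex case

In this section, (1.2) holds and $\phi$ satisfies $(\mathrm{DF})_r$. Set $g_k=\nabla f(x_k)$ and $\Phi=\frac\gamma2\|\cdot\|^2+\phi$. The proximal step provides $\xi_{k+1}\in\partial\phi(y_{k+1})$ such that

$$p_k:=g_k+\frac{y_{k+1}-y_k}{\bar\theta h}=-\frac{\gamma y_{k+1}+\xi_{k+1}}{\bar\theta}.\tag{2.1}$$

In particular, $-\bar\theta p_k\in\partial\Phi(y_{k+1})$. The shifted position $\tilde x_k=x_k-x^*-\beta y_k/\bar\theta$ satisfies

$$\tilde x_{k+1}-\tilde x_k=h(y_{k+1}-\beta p_k)=\frac h{\bar\theta}(y_{k+1}+\beta\xi_{k+1}).\tag{2.2}$$

### 2.1 Lyapunov analysis

Let $\eta=2\beta/\bar\theta-h>0$, and define

$$E_k=f(x_k)-\min f-h\langle g_k,y_k\rangle+\frac{h\beta}2\|g_k\|^2+\frac1{2\bar\theta}\|y_k\|^2+\frac\eta{\bar\theta}\Phi(y_k),$$

$$D_k=-\langle p_k,\tilde x_{k+1}-\tilde x_k\rangle,\qquad D_{-1}=0,\qquad Q_k=\|g_k\|^2+\Phi(y_k).$$

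An energy containing the friction potential is also used in [1], for a different system.

**Lemma 2.1** *For all $k\ge0$:*

(i) $E_{k+1}\le E_k-D_k$;

(ii) $f(x_k)-\min f+c\|y_k\|^2\le E_k\le f(x_k)-\min f+CQ_k$;

(iii) $Q_k\le C(D_{k-1}+D_k)$ *and* $\|\tilde x_{k+1}-\tilde x_k\|^2\le CD_k$.

*Moreover,* $\sum_k(D_k+Q_k)\le CR^2$.

**Proof.** Since $f$ is convex with $L$-Lipschitz gradient, and $h\beta\le1/L$,

$$\begin{aligned}f(x_{k+1})-f(x_k)&\le\langle g_{k+1},x_{k+1}-x_k\rangle-\tfrac{h\beta}2\|g_{k+1}-g_k\|^2\\&=h\langle g_{k+1},y_{k+1}\rangle-\tfrac{h\beta}2\big(\|g_k\|^2+\|g_{k+1}\|^2\big).\end{aligned}$$

So the increment of $f(x_k)-h\langle g_k,y_k\rangle+\frac{h\beta}2\|g_k\|^2$ is at most $h\langle g_k,y_k\rangle-h\beta\|g_k\|^2$. Eliminating $g_k$ by (2.1), this last quantity equals

$$-D_k+\eta\langle p_k,y_{k+1}-y_k\rangle-\frac{\|y_{k+1}\|^2-\|y_k\|^2}{2\bar\theta}-\frac\eta{2\bar\theta h}\|y_{k+1}-y_k\|^2 .$$

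The subgradient inequality gives $\bar\theta\langle p_k,y_{k+1}-y_k\rangle\le\Phi(y_k)-\Phi(y_{k+1})$, and (i) follows.

The quadratic form in $(g_k,y_k)$ appearing in $E_k$ is positive definite, because $h<\beta/\bar\theta$. This gives (ii). By (2.2),

$$D_k=h\beta\|p_k\|^2-h\langle p_k,y_{k+1}\rangle\ge h\beta\|p_k\|^2+\frac h{\bar\theta}\Phi(y_{k+1}),$$

which, with (2.1) and (2.2), gives (iii). Finally, $\sum_kD_k\le E_0\le LR^2$. ■

### 2.2 Estimating the transition time

**Lemma 2.2** *If $E_k\le CR^2(k+1)^{-\sigma}$ for all $k$, then $(\mathrm R_\sigma)$ holds.*

**Proof.** The bound on the values follows from Lemma 2.1 (ii). For $n\ge1$, we have $\sum_{k=n}^{2n}Q_k\le CE_{n-1}$. Hence $Q_k\le CR^2n^{-1-\sigma}$ for some $k\in[n,2n]$. For a suitable $n\le C(1+(R/r)^{2/(1+\sigma)})$, this yields

$$\|y_k\|+\bar\theta h\|g_k\|\le hr.\tag{2.3}$$

Since $\partial\phi(0)$ contains the closed ball of radius $r$, (2.3) implies $y_{k+1}=0$. Then $x_{k+1}=x_k-h\beta g_k$, and the cocoercivity of $\nabla f$ gives $\|g_{k+1}\|\le\|g_k\|$. So (2.3) propagates to all later indices, and $K\le2n$. ■

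### 2.3 The Euclidean friction

**Proposition 2.1** *Suppose that (1.2) holds and that $\phi=r\|\cdot\|$. Then $(\mathrm R_1)$ holds. If $R/r\ge C$, there is a one-dimensional example with $K\ge cR/r$.*

**Proof.** Set $\omega=1/(1+\gamma h)$. Here $y_{k+1}=\omega_k(y_k-\bar\theta hg_k)$ with $0\le\omega_k\le\omega$. Let $m_k$ be the positive part of $\langle y_{k+1},x_k-x^*\rangle$. Since $\langle g_k,x_k-x^*\rangle\ge0$, we have $m_0=0$ and

$$m_k\le\omega\big(m_{k-1}+\|y_k\|\,\|x_k-x_{k-1}\|\big).$$

By Lemma 2.1, $\sum_km_k\le CR^2$. Summing

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+2hm_k-2h\beta\big(f(x_k)-\min f\big)+\|x_{k+1}-x_k\|^2,$$

we get $\sum_k(f(x_k)-\min f)\le CR^2$, and therefore $\sum_kE_k\le CR^2$. As $(E_k)$ is nonincreasing, Lemma 2.2 applies with $\sigma=1$.

For the example, take $x_0=R$ and the Huber function whose derivative is the projection of $Lx$ onto $[-2r/\bar\theta,2r/\bar\theta]$. As long as $x_k\ge2r/(\bar\theta L)$, we have $y_{k+1}<0$ and $|x_{k+1}-x_k|\le Cr$. ■

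### 2.4 Reduction to an inequality of Hardy type

We say that $\phi$ satisfies $(\mathrm H_\sigma)$ if

$$\int_1^T\big\langle\theta y+\beta\xi,\ (t^\sigma z)'\big\rangle\,dt\ge-C\|z(1)\|^2\tag{$\mathrm H_\sigma$}$$

for all $T>1$, all step functions $y,\xi$ with $\xi(t)\in\partial\phi(y(t))$, and every primitive $z$ of $y+\beta\xi$. This property does not involve $f$.

**Proposition 2.2** *Suppose that (1.2) holds and that $0<\sigma<1$. Then $(\mathrm H_\sigma)$ implies $(\mathrm R_\sigma)$.*

**Proof.** Set $\tau_k=(k+1)^\sigma$ and $\alpha_k=\tau_{k+1}-\tau_k$. By (2.2), we can apply $(\mathrm H_\sigma)$ with $(y,\xi)=(y_{k+1},\xi_{k+1})$ on $(k+1,k+2)$ and $z(k+1)=\bar\theta\tilde x_k/h$. On that interval, $\theta y+\beta\xi=-\beta\bar\theta p_k$. Hence

$$\sum_{k<n}\big(\alpha_k\langle p_k,\tilde x_k\rangle-\tau_{k+1}D_k\big)=\sum_{k<n}\langle p_k,\tau_{k+1}\tilde x_{k+1}-\tau_k\tilde x_k\rangle\le CR^2.$$

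Lemma 2.1 and the convexity of $f$ give

$$\tau_{k+1}E_{k+1}-\tau_kE_k\le\alpha_kE_k-\tau_{k+1}D_k,\qquad E_k\le\langle g_k,\tilde x_k\rangle+CQ_k .$$

Sum these inequalities, use (2.1), and then sum by parts:

$$\begin{aligned}\tau_nE_n&\le CR^2-\frac1{\bar\theta h}\sum_{k<n}\alpha_k\langle y_{k+1}-y_k,\tilde x_k\rangle\\&=CR^2-\frac{\alpha_n}{\bar\theta h}\langle y_n,\tilde x_n\rangle+\frac1{\bar\theta h}\sum_{k<n}\langle y_{k+1},\alpha_{k+1}\tilde x_{k+1}-\alpha_k\tilde x_k\rangle.\end{aligned}$$

We have $\alpha_k\le(k+1)^{\sigma-1}$ and $|\alpha_{k+1}-\alpha_k|\le(k+1)^{\sigma-2}$. By Lemma 2.1, $\|\tilde x_k\|\le CR\sqrt{k+1}$. Since $\sigma<1$, the Cauchy–Schwarz inequality bounds the last sum by

$$\sum_k\|y_{k+1}\|\Big(\|\tilde x_{k+1}-\tilde x_k\|+CR(k+1)^{\sigma-3/2}\Big)\le CR^2.$$

The boundary term is at most $CR(n+1)^{\sigma-1/2}\sqrt{E_n}\le\frac12\tau_nE_n+CR^2$. Thus $\tau_nE_n\le CR^2$, and Lemma 2.2 applies. ■

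## 3 The componentwise friction: upper bound

**Theorem 3.1** *Let $\mathcal H=\mathbb R^d$ and $\phi=r\|\cdot\|_1$. Suppose that $\gamma\beta=\Theta(\sigma)$ with $0<\sigma<1$, and that (1.2) holds. Then every sequence generated by* (IPAHDD-C1) *from rest satisfies $(\mathrm R_\sigma)$.*

Let $\operatorname{sat}$ denote the projection onto $[-1,1]$, and set

$$\chi(v)=\theta v+\bar\theta\operatorname{sat}(v).$$

The theorem follows from a scalar inequality.

**Lemma 3.1** *Let $0<\sigma<1$. The maximum in (1.1) is attained and lies in $(0,1)$. If $\theta=\Theta(\sigma)$, then every Lipschitz function $z:[1,T]\to\mathbb R$ satisfies*

$$\int_1^T\chi(z')\,(t^\sigma z)'\,dt\ge-Cz(1)^2,$$

*where $C$ depends only on $\sigma$.*

**Proof of Theorem 3.1.** With the notation of $(\mathrm H_\sigma)$, each coordinate satisfies $\xi_i=r\operatorname{sat}(z_i'/\beta r)$. Hence $\theta y_i+\beta\xi_i=\beta r\,\chi(z_i'/\beta r)$. Apply Lemma 3.1 to $z_i/\beta r$, and sum over $i$. This gives $(\mathrm H_\sigma)$, and Proposition 2.2 concludes. ■

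**Proof of Lemma 3.1.** We use the verification method of optimal control. For a $C^1$ function $U$, set

$$\mathcal G_U(w,v)=\chi(v)(v+\sigma w)-(1+\sigma)U(w)-U'(w)(v-w).$$

Then

$$\chi(z')(t^\sigma z)'=\big(t^{1+\sigma}U(z/t)\big)'+t^\sigma\,\mathcal G_U(z/t,z').\tag{3.1}$$

So it suffices to find an even $U$ such that $0\le U(w)\le Cw^2$ and $\mathcal G_U\ge0$. By symmetry, we only consider $w\ge0$. We will use the identities

$$\kappa_+=\tfrac\sigma2+a,\qquad\kappa_-=\tfrac\sigma2-b,\qquad a^2=(1-\sigma)\kappa_+,\qquad b^2=(1-\sigma)\kappa_-,$$

$$\sigma(1+\sigma)=2(\sigma-b)(1+b),\qquad\frac{\sigma-b}{1+b}=\frac{1-s}\sigma=\sqrt{\kappa_-/\kappa_+}.$$

1) **Construction of $U$.** Define

$$U_+(w)=\bar\theta w+\theta\kappa_+w^2,\qquad U_-(w)=\begin{cases}\kappa_-w^2,&w\le1/b,\\ \frac\sigma{2b^2}\big(\frac{b(1+w)}{1+b}\big)^{1+\sigma}-w,&w\ge1/b.\end{cases}$$

For $w\ge1/b$, put

$$X=\sigma w-1,\qquad Y=1+U_-'(w)=\frac{\sigma-b}b\Big(\frac{b(1+w)}{1+b}\Big)^\sigma .$$

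The function $U_-$ is $C^2$, and $Y$ is concave. At $w=1/b$ we have $Y=X>0$ and $Y'=1-s=2\kappa_-<\sigma$. Consequently, $Y\le X$ and $0\le U_-(w)\le\kappa_-w^2$.

The quotient in (1.1) is $(U_-(w)-w)/(\kappa_+w^2-w)$, and its denominator is positive because $\kappa_+>b$. The quotient is less than $1$, is positive for large $w$, and tends to $0$ at infinity. So it has a maximizer $w_*$, and $0<\Theta(\sigma)<1$.

Since $\theta=\Theta(\sigma)$, the function $V=U_+-U_-$ is nonnegative on $[1/b,\infty)$ and vanishes at $w_*$. In particular $U_+(w_*)\le\kappa_-w_*^2$, whence

$$\theta<\kappa_-/\kappa_+.\tag{3.2}$$

If $w_*$ were equal to $1/b$, then $V(w_*)=0$ would give $V'(w_*)=-\bar\theta<0$, which is impossible. Thus

$$w_*>1/b,\qquad V(w_*)=V'(w_*)=0,\qquad V''(w_*)\ge0.$$

Let $U=U_-$ on $[0,w_*]$ and $U=U_+$ on $[w_*,\infty)$. Its even extension is $C^1$, and $0\le U(w)\le Cw^2$. With $u=v+1$, direct computation gives

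$$\mathcal G_{U_-}=(v+bw)^2-\bar\theta(v-\operatorname{sat}v)(v+\sigma w)\qquad(w\le1/b),\tag{3.3}$$

$$\mathcal G_{U_-}=(\chi(v)+1)(u+X)-uY\qquad(w\ge1/b),\tag{3.4}$$

$$\mathcal G_{U_+}=\theta(v-aw)^2-\bar\theta(1-\operatorname{sat}v)(v+\sigma w).\tag{3.5}$$

2) **The case $1/b\le w\le w_*$ and $v\le1$.** If $0\le u\le2$, then (3.4) equals $u(u+X-Y)\ge0$.

If $u<0$, then (3.4) equals $|u|(Y-\theta X+\theta|u|)$. The concave function $Y-\theta X$ is positive at $1/b$. It is also positive at $w_*$, where $Y=1+\bar\theta+\theta(1+s)w_*$. So it is positive in between.

3) **The case $1/b\le w\le w_*$ and $v>1$.** Set $\Delta(w)=\big(\sqrt{2\bar\theta}+\sqrt{\theta X}\big)^2-Y$. For $w\ge1/b$ and $v>1$, (3.4) and (3.5) give two expressions of $\mathcal G_{U_-}$:

$$\big(\sqrt\theta\,u-\sqrt{2\bar\theta X}\big)^2+u\Delta(w)=\theta(v-aw)^2+(1+\sigma)V(w)+V'(w)(v-w).\tag{3.6}$$

It suffices to prove that $\Delta\ge0$ on $[1/b,w_*]$.

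Both sides of (3.6) are polynomials in $v$, so (3.6) holds for all real $v$. Taking $w=w_*$ and $u=\sqrt{2\bar\theta X/\theta}$ gives $\Delta(w_*)\ge0$. Taking $v=aw$ gives

$$(1+aw)\Delta(w)\le(1+\sigma)V(w)-(1-a)wV'(w).$$

At $w_*$, the right-hand side vanishes and has derivative $-(1-a)w_*V''(w_*)\le0$. The two sides therefore touch at the interior point $w_*$. We obtain $\Delta(w_*)=0$ and $\Delta'(w_*)\le0$.

Now use the variable $\zeta=\sqrt X$. The function $\Gamma(\zeta)=\sqrt{2\bar\theta}+\sqrt\theta\,\zeta-\sqrt Y$ is $\Delta$ divided by a smooth positive function. Moreover, $\sqrt Y$ is a positive multiple of $(1+\sigma+\zeta^2)^{\sigma/2}$, whose derivative first increases and then decreases. So the maximum of $\Gamma'$ on our interval is attained at an endpoint.

At the left endpoint, $\Gamma'=\sqrt\theta-(1-s)/\sigma<0$ by (3.2). At the right endpoint, $\Gamma=0$ and $\Gamma'\le0$. Hence $\Gamma$ is nonincreasing and nonnegative on the interval, as required.

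4) **The remaining values of $w$.** Let $(w,v)=\mu(1/b,\hat v)$ with $0<\mu<1$. The number $\hat v-\operatorname{sat}(\mu\hat v)/\mu$ lies between $0$ and $\hat v-\operatorname{sat}\hat v$. By (3.3), $\mu^{-2}\mathcal G_U(w,v)$ is a convex combination of $(\hat v+1)^2$ and $\mathcal G_U(1/b,\hat v)$, so it is nonnegative. The case $w=0$ follows by continuity.

Let $(w,v)=\mu(w_*,\hat v)$ with $\mu>1$. The number $(1-\operatorname{sat}(\mu\hat v))/\mu$ lies between $0$ and $1-\operatorname{sat}\hat v$. By (3.5), $\mu^{-2}\mathcal G_U(w,v)$ is a convex combination of $\theta(\hat v-aw_*)^2$ and $\mathcal G_U(w_*,\hat v)$, so it is nonnegative too. ■

## 4 The componentwise friction: lower bound

**Theorem 4.1** *Suppose that $\gamma\beta=\Theta(\sigma)$, and let $0<\sigma<\sigma'<1$. Let $h,L>0$ be arbitrary. There exist $c,C>0$ with the following property. Whenever $R/r\ge C$, one can find a dimension $d\le C(R/r)^2$, a convex function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient which is minimal at $0$, and a point $x_0$ with $\|x_0\|\le R$, such that* (IPAHDD-C1) *with $\phi=r\|\cdot\|_1$ and $y_0=0$ satisfies*

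$$y_k\ne0,\qquad f(x_k)-\min f\ge\frac{cR^2}{k^{\sigma'}},\qquad\operatorname{dist}(x_k,\operatorname{argmin}f)\ge cR\,k^{\frac{1-\sigma'}2}$$

*for all $1\le k\le c\,(R/r)^{2/(1+\sigma')}$.*

Each coordinate will follow a dilated approximation of the extremal of Lemma 3.1. The main point is to show that a single convex function generates all these motions.

### 4.1 The extremal profile

Let $\lambda=b(1+w_*)/(1+b)>1$, and define

$$Z_*(t)=\begin{cases}w_*t^a,&0\le t\le1,\\ w_*+1-t,&1\le t\le\lambda,\\ (\lambda/b)(t/\lambda)^{-b},&t\ge\lambda,\end{cases}\qquad I_\rho(Z)=\int_0^\infty\chi(Z')(t^\rho Z)'\,dt.$$

The function $t^{\rho-2}Z_*^2$ is integrable when $|\rho-\sigma|<s$, and then $I_\rho(Z_*)$ converges absolutely. By (3.5), (3.4) and (3.3) respectively, $\mathcal G_U(Z_*/t,Z_*')$ vanishes on each of the three pieces. Also, $t^{1+\sigma}U(Z_*/t)\le Ct^{\sigma-1}Z_*^2$ tends to $0$ at $0$ and at infinity. Hence (3.1) gives $I_\sigma(Z_*)=0$.

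Integration by parts gives $I_\rho(Z_*)=-\int t^\rho Z_*\,d\chi(Z_*')$. The measure $-d\chi(Z_*')$ is positive on $(0,1]$ and nonpositive on $(1,\infty)$. So $I_\rho(Z_*)$ is strictly decreasing in $\rho$, and we can fix $\rho_1,\rho_2$, at distance less than $s$ from $\sigma$, such that

$$0<\rho_1<\sigma<\rho_2<\sigma',\qquad I_{\rho_1}(Z_*)>0>I_{\rho_2}(Z_*).\tag{4.1}$$

### 4.2 A polygonal profile

For $A>\max(w_*,\lambda)$, let $Z^A(t)=\min(Z_*(t),At)$ on $[0,A]$. On $[A,\infty)$, let $Z^A$ be the positive part of the tangent to $Z_*$ at $A$. Then $Z^A\le Z_*$ and $|(Z^A)'|\le CZ_*/t$, uniformly in $A$. By dominated convergence, we can fix $A$ so that $Z^A$ satisfies the sign conditions in (4.1).

Let $Z$ be the piecewise affine interpolant of $Z^A$ at the points $q^i$, $i\in\mathbb Z$. By bounded convergence, we can fix $q>1$ so close to $1$ that $Z$ also satisfies these sign conditions. Set

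$$Z_i=Z(q^i),\qquad v_i=Z'|_{(q^{i-1},q^i)},\qquad G_i=\chi(v_i),\qquad J_i=G_i-G_{i+1}.$$

The function $Z^A$ is increasing and concave on $[0,1]$, and nonincreasing and convex on $[1,\infty)$. Its logarithmic slope $t(Z^A)'/Z^A$ is nonincreasing where $Z^A>0$. Therefore:

- $J_i\ge0$ for $i\le0$, and $J_i\le0$ for $i\ge1$. Moreover $v_0>0>v_1$.
- The sequence $(Z_i)$ is log-concave, with a strict maximum at $i=0$.
- For some integer $N\ge1$, we have $v_i=A$ for $i\le-N$, and $Z=0$ on $[q^N,\infty)$. In particular, $J_i=0$ for $|i|>N$.

Put $c_0=(1-1/q)J_0(v_0-v_1)>0$. The quantity $I_\rho(Z)=\sum_iJ_iq^{\rho i}Z_i$ is continuous in $\rho$. So we can fix $\rho\in(\rho_1,\rho_2)$ such that

$$\delta:=-I_\rho(Z)>0,\qquad\delta':=\frac\delta{1-q^{-\rho}}<c_0 .$$

For $n\in\mathbb Z$ and $t>0$, define

$$\Lambda_n(t)=-\sum_{j\in\mathbb Z}q^{-\rho j}G_{n-j}Z(t/q^j)-\delta'q^{-\rho n},\qquad S(t)=-\sum_iJ_iq^{\rho i}Z(q^it).$$

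These functions are affine between consecutive powers of $q$. We have $S(1)=\delta$, $\Lambda_\infty:=\lim_{n\to\infty}\Lambda_n=0$, and

$$\Lambda_{n+1}(qt)=q^{-\rho}\Lambda_n(t),\qquad\Lambda_n(t)-\Lambda_{n+1}(t)=q^{-\rho n}\big(S(t/q^n)-\delta\big).\tag{4.2}$$

The $\Lambda_n$ will approximate the values of the affine pieces of the objective along the trajectory. The next lemma says that they become maximal in the right order. Its proof uses the classical variation-diminishing argument for log-concave kernels [9].

**Lemma 4.1** (i) $\sum_iq^{(1+\rho)i}J_iv_{i+1}>0$.

(ii) *There is $c>0$ such that, for all $l\in\mathbb Z\cup\{\infty\}$ other than $0$ and $1$,*

$$\Lambda_0-\Lambda_l\ge cq^{-\rho\min(l,0)}\ \text{ on }[q^{-1/2},1],\qquad\Lambda_1-\Lambda_l\ge cq^{-\rho\min(l,0)}\ \text{ on }[1,q^{1/2}].$$

**Proof.** Let $m\ge1$. By log-concavity, $Z_{i+m}Z_0-Z_iZ_m$ is nonnegative for $i\le0$ and nonpositive for $i\ge0$. For $m\le-1$, these signs are reversed. Multiplying by $J_iq^{\rho i}$ and summing, we get

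$$S(q^m)\le\delta Z_m/Z_0\le\delta Z_1/Z_0<\delta\quad(m\ge1),\qquad S(q^m)\ge0\quad(m\le-1).\tag{4.3}$$

In particular $S(q)<S(1)$, so $S'(1^+)<0$. This is (i).

All the products $J_i(v_i-v_{i+1})$ are nonnegative, so

$$S'(1^-)=S'(1^+)-\sum_iq^{(1+\rho)i}J_i(v_i-v_{i+1})\le-J_0(v_0-v_1).$$

Hence $S(1/q)-\delta\ge c_0$. Together with (4.2) and (4.3), this gives $\Lambda_0(1)=\Lambda_1(1)$ and

$$\Lambda_0(1)-\Lambda_l(1)\ge\begin{cases}\delta(1-Z_1/Z_0)\,q^{-\rho l},&l\le-1,\\ q^{-\rho}(c_0-\delta'),&2\le l\le\infty.\end{cases}$$

By the scaling relation in (4.2), $\Lambda_0$ is maximal at $t=1/q$, and $\Lambda_1$ is maximal at $t=q$. Affine interpolation on $[1/q,1]$ and on $[1,q]$ gives (ii). ■

### 4.3 Proof of Theorem 4.1

The problem is invariant under the change $(x,y,r,f)\mapsto(\mu x,\mu y,\mu r,\mu^2f(\cdot/\mu))$. So we may assume that $r=\bar\theta$.

Let $T$ be a large integer, and let $\nu\ge Tq^{1+\rho}$. Until step 6, the constants are independent of $T$ and $\nu$. The symbol $o(\cdot)$ refers to $T\to\infty$, uniformly in $\nu$ and in all indices. Set

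$$\nu_j=\nu q^{-(1+\rho)j},\qquad F_n=h\beta Tq^n\nu_n=F_0q^{-\rho n},\qquad m=\max\{n:\nu_n\ge T\}.$$

The space $\mathbb R^d$ consists of one block of $\lfloor\nu_j\rfloor$ coordinates for each $j>-N$. Thus $d\le C\nu$. All our vectors are constant on each block. Let $G^n$, $J^n=G^n-G^{n+1}$ and $\bar x(t)$ be the vectors whose values on block $j$ are, respectively,

$$G_{n-j},\qquad J_{n-j},\qquad-h\beta Tq^jZ\big(t/(Tq^j)\big).$$

For $1\le n\le m$, we have $c\nu_n\le\|J^n\|^2\le C\nu_n$.

1) **Definition of the trajectory.** We number the iterates from $k=T$, with $x_T=\bar x(T)$ and $y_T=0$. We run the recursion (IPAHDD-C1) with $\nabla f(x_k)$ replaced by the following vectors $g_k$. For $0\le n\le m$, let

$$k_n=\lceil Tq^n\rceil,\qquad W_n=\{k\ge T:\ Tq^{n-1/2}\le k<Tq^{n+1/2}\}.$$

On $W_0$, take $g_k=G^1$. On $W_n$ with $n\ge1$, take $g_k=G^{n+1}+\mu_kJ^n$. Here $\mu_k=1$ for $k\le k_n$, and, for $k>k_n$,

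$$\mu_k=\operatorname{proj}_{[0,1]}(\tilde\mu_k),\qquad\tilde\mu_k=1-L\,\frac{\langle J^n,x_{k_n}-x_k\rangle}{\|J^n\|^2}.\tag{4.4}$$

2) **Response of one coordinate.** All coordinates of $g_k$, and hence of $y_k$, are bounded by $C$. In each coordinate, $y_{k+1}$ is a nonincreasing function of $g_k$. It is also a nondecreasing function of $y_k$, with Lipschitz constant $\omega=1/(1+\gamma h)<1$.

Since $r=\bar\theta$, the fixed point for the constant force $\chi(v)$ is $y=\beta(\chi(v)-v)$. At this fixed point, the velocity

$$u_k:=\frac{x_k-x_{k+1}}{h\beta}=g_k-\frac{y_{k+1}}\beta$$

equals $v$. By comparison with two such fixed points, if a coordinate of the force stays in $[\chi(v),\chi(v')]$ from time $k'$ to time $k$, then in that coordinate

$$\operatorname{dist}\big(u_k,[v,v']\big)\le C\omega^{k-k'}.\tag{4.5}$$

3) **Each switch takes a bounded number of steps.** We claim that there is an integer $M$, independent of $T$ and $\nu$, such that for large $T$

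$$g_k=G^{n+1}\qquad\text{for }k\in W_n,\ k\ge k_n+M.$$

This is clear for $n=0$. Suppose that it holds for $n-1$. Then $g_k$ lies on the segment $[G^n,G^{n+1}]$ from time $k_{n-1}+M$ to the end of $W_n$. By (4.5), for $k\in W_n$, the value of $u_k$ on block $n-i$ is within $o(1)$ of the interval with endpoints $v_i$ and $v_{i+1}$. Every $u$ in this interval satisfies $J_iu\ge J_iv_{i+1}$. By Lemma 4.1 (i),

$$\langle J^n,x_k-x_{k+1}\rangle\ge h\beta\nu_n\Big(\sum_iq^{(1+\rho)i}J_iv_{i+1}-o(1)\Big)\ge c_1\|J^n\|^2\qquad(k\in W_n),$$

where $c_1>0$ does not depend on $M$. The claim follows with $M=\lceil1/(c_1L)\rceil$. The same inequality shows that (4.4) also holds for the indices $k\le k_n$ of $W_n$.

On a given block, the velocity of $\bar x$ changes at most $2N+1$ times. Outside at most $M+1$ steps at each change, the force is $\chi(v)$, where $v$ is the value of $-\bar x'/(h\beta)$ on the block. Summing (4.5) with $v=v'$, we obtain

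$$\|x_k-\bar x(k)\|_\infty\le C\qquad(k\in W_0\cup\dots\cup W_m).\tag{4.6}$$

4) **The affine pieces.** Set $\hat x_k=x_k-g_k/L$. For $k\in W_n$ and $1\le l\le m+1$, we claim that

$$\langle G^l,\hat x_k\rangle=F_0\Lambda_l(k/T)+\delta'F_l+o\big(F_{\min(l,n)}\big).\tag{4.7}$$

The identity is exact if $\hat x_k$ is replaced by $\bar x(k)$ and the block sizes $\lfloor\nu_j\rfloor$ by $\nu_j$. By (4.6), the first replacement costs at most

$$C\sum_{j\ge l-N}\nu_j\le CF_l/T.$$

The values of $\bar x(k)$ are bounded by $CTq^n$ and vanish for $j<n-N$. So the second replacement costs at most

$$CTq^n\sum_{j\ge n-N}\min(1,\nu_j)\le CTq^n\sqrt{\nu_n}\le CF_n/\sqrt T.$$

This proves (4.7). Now define

$$B_{m+1}=\delta'F_{m+1},\qquad B_n=B_{n+1}+\langle J^n,\hat x_{k_n}\rangle\quad(1\le n\le m),\qquad\ell_l(x)=\langle G^l,x\rangle-B_l .$$

By (4.7) and (4.2), $B_n-B_{n+1}=(\delta+o(1))F_n$. Hence $B_l=(\delta'+o(1))F_l>0$, and

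$$\ell_l(\hat x_k)=F_0\Lambda_l(k/T)+o\big(F_{\min(l,n)}\big)\qquad(k\in W_n).\tag{4.8}$$

5) **The objective function.** Let

$$\psi=\max(0,\ell_1,\dots,\ell_{m+1}),\qquad f(x)=\min_{x'}\Big\{\psi(x')+\frac L2\|x-x'\|^2\Big\}.$$

Smoothing a maximum of affine functions is a standard device in lower bounds, see [8]. The function $f$ is convex with $L$-Lipschitz gradient. Since all $B_l$ are positive, $\min f=f(0)=0$.

After scaling by (4.2), the gaps in Lemma 4.1 (ii) are at least $cF_{\min(l,n)}$. For large $T$, they dominate the errors in (4.8). Therefore, for $k\in W_n$, we have $\psi(\hat x_k)\ge cF_n$, and only $\ell_n$ and $\ell_{n+1}$ can be active at $\hat x_k$. For $n=0$, only $\ell_1$ is active. For $n\ge1$, the definition of $B_n$ gives

$$\ell_n(\hat x_k)-\ell_{n+1}(\hat x_k)=\frac{\|J^n\|^2}L(\tilde\mu_k-\mu_k).$$

By (4.4), $\ell_n$ is active when $\mu_k>0$, and $\ell_{n+1}$ is active when $\mu_k<1$. In all cases, $g_k\in\partial\psi(\hat x_k)$. Thus $\hat x_k=\operatorname{prox}_{\psi/L}(x_k)$, and

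$$\nabla f(x_k)=g_k,\qquad f(x_k)\ge\psi(\hat x_k)\ge cF_n\qquad(k\in W_n).$$

So the sequence of step 1 is the one generated by (IPAHDD-C1) for $f$.

6) **Conclusion.** Fix $T$ large enough for the previous steps, with $T\ge q^{(1+\rho)N}$. We have $\|x_T\|^2\le C_1T^2\nu$, and we choose $\nu=R^2/(C_1T^2)$. This is admissible when $R\ge C$, and it gives $q^m\ge cR^{2/(1+\rho)}$.

For $k\in W_n$, we have $f(x_k)\ge cR^2k^{-\rho}$ and $\|g_k\|\le C\sqrt{\nu_n}\le CRk^{-(1+\rho)/2}$. By convexity,

$$\operatorname{dist}(x_k,\operatorname{argmin}f)\ge f(x_k)/\|g_k\|\ge cRk^{(1-\rho)/2}.$$

Block $m+N$ is nonempty, and it receives the constant force $\chi(A)>1$ up to time $k_m$. On this block, $y_k<0$ for $T<k\le k_m$. It remains to shift the indices by $T$, and to use $\rho<\sigma'$. ■

## 5 Behavior of the exponent, and even potentials

### 5.1 The function $\Theta$

**Proposition 5.1** *The function $\Theta$ is a continuous increasing bijection of $(0,1)$. Moreover,*

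$$\Theta(\sigma)\sim e^{-1}\sigma^22^{-1/\sigma}\quad(\sigma\to0),\qquad1-\sigma\sim\tfrac18\big(1-\Theta(\sigma)\big)^2\quad(\sigma\to1).$$

**Proof.** Use the variables $\lambda=b(1+w)/(1+b)\ge1$ and $\zeta=bw=(1+b)\lambda-b$. Since $2b(1+b)=s\sigma$, the quotient in (1.1) equals

$$\frac{\sigma\lambda(\lambda^\sigma-2s)+4b^2}{\zeta\big((1+s)\zeta-2b\big)}.$$

It extends continuously to $(\sigma,\lambda)\in(0,1)\times[1,\infty]$, so $\Theta$ is continuous.

The choice $\lambda=1$ and (3.2) give

$$1-\frac{2s}{2-\sigma}\le\Theta(\sigma)\le1-\frac{2s}{1+s}.$$

As $\sigma\to1$, we get $1-\Theta(\sigma)\sim2s$, while $1-\sigma\sim s^2/2$.

As $\sigma\to0$, we have $b\sim\sigma/2$, and the denominator is $(2+o(1))\lambda^2$ uniformly in $\lambda$. For small $\sigma$, the numerator is positive only if $\lambda^\sigma\ge3/2$. In that range, $4b^2/\lambda^2=o(\sigma^22^{-1/\sigma})$. Finally,

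$$\max_{\lambda\ge1}\frac{\sigma(\lambda^\sigma-2s)}{2\lambda}=\frac{s\sigma^2}{1-\sigma}\Big(\frac{1-\sigma}{2s}\Big)^{1/\sigma}\sim e^{-1}\sigma^22^{-1/\sigma}.$$

This proves both equivalents, and shows that $\Theta$ is onto.

Suppose that $\Theta(\sigma_1)=\Theta(\sigma_2)$ with $\sigma_1<\sigma_2$. Choose parameters satisfying (1.2), with $\gamma\beta$ equal to this common value. As $R/r\to\infty$, Theorem 3.1 for $\sigma_2$ contradicts Theorem 4.1 for $\sigma_1<\sigma'<\sigma_2$. So $\Theta$ is injective, and therefore increasing. ■

### 5.2 Even potentials

**Theorem 5.1** *Let $\mathcal H$ be any real Hilbert space, and let $\phi$ be an even potential satisfying $(\mathrm{DF})_r$. Suppose that (1.2) holds, that $0<\sigma\le1/9$, and that*

$$11\,\sigma^22^{-1/\sigma}\le\gamma\beta<1.$$

*Then every sequence generated by* (IPAHDD-C1) *from rest satisfies $(\mathrm R_\sigma)$, with constants independent of $\phi$.*

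**Proof.** We verify $(\mathrm H_\sigma)$. Put $\zeta=\beta\xi$ and $\varphi=\beta\phi$. Then $\langle\zeta,y\rangle=\varphi(y)+\varphi^*(\zeta)$, and both terms are nonnegative. Extend $y$ and $\zeta$ by zero outside $[1,T]$, and set

$$|u|_\sigma^2=\int_1^Tt^\sigma\|u(t)\|^2dt,\qquad\Sigma=\theta|y|_\sigma^2+|\zeta|_\sigma^2,\qquad P=\int_1^Tt^\sigma\big(\varphi(y)+\varphi^*(\zeta)\big)dt.$$

The integral in $(\mathrm H_\sigma)$ is at least

$$\Sigma+P+\sigma\int_1^Tt^{\sigma-1}\Big\langle\theta y(t)+\zeta(t),\ z(1)+\int_0^t(y+\zeta)\Big\rangle dt.\tag{5.1}$$

Let $\varepsilon=2^{-1/\sigma}$. Since $\varphi$ is even, $\langle\zeta(t),y(\tau)\rangle\ge-\varphi(y(\tau))-\varphi^*(\zeta(t))$. Also $\sigma\int_\tau^{\tau/\varepsilon}t^{\sigma-1}dt=\tau^\sigma$. By Fubini's theorem,

$$\sigma\int_1^Tt^{\sigma-1}\int_{\varepsilon t}^t\langle\zeta(t),y(\tau)\rangle\,d\tau\,dt\ge-P.$$

For the other terms, we use the classical Hardy inequality. For $0<\mu\le1$ and $u\in\{y,\zeta\}$, Minkowski's inequality applied to $\frac1t\int_0^{\mu t}u=\int_0^\mu u(\tau t)\,d\tau$ gives

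$$\sigma\Big|\frac1t\int_0^{\mu t}u\Big|_\sigma\le\frac{2\sigma}{1-\sigma}\,\mu^{\frac{1-\sigma}2}|u|_\sigma\le\frac{9\sigma}4\,\mu^{\frac{1-\sigma}2}|u|_\sigma.$$

Note that $2\sqrt\theta\,|y|_\sigma|\zeta|_\sigma\le\Sigma$. The absolute values of the remaining terms in (5.1) are bounded as follows.

- The pairing of $\zeta(t)$ with $\int_0^{\varepsilon t}y$ contributes at most $\frac{9\sqrt2}8\,\sigma2^{-1/(2\sigma)}\theta^{-1/2}\,\Sigma\le\Sigma/2$.
- The three other pairings without $z(1)$ contribute at most $\frac14\big(\Sigma+\theta|y|_\sigma|\zeta|_\sigma\big)\le3\Sigma/8$.
- The term with $z(1)$ is at most $C\sqrt\Sigma\,\|z(1)\|\le\Sigma/8+C\|z(1)\|^2$, by the Cauchy–Schwarz inequality.

So (5.1) is at least $-C\|z(1)\|^2$, and Proposition 2.2 applies. ■

**Corollary 5.1** *Assume (1.2). Let $\bar\sigma$ be the supremum of the exponents for which $(\mathrm R_\sigma)$ holds uniformly over all even potentials satisfying $(\mathrm{DF})_r$. Then, as $\gamma\beta\to0$,*

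$$\frac{\ln2}{\bar\sigma}=\ln\frac1{\gamma\beta}-2\ln\ln\frac1{\gamma\beta}+O(1).$$

*The exponent $\Theta^{-1}(\gamma\beta)$ of the componentwise friction has the same expansion.*

**Proof.** By Theorems 4.1 and 5.1, for small $\gamma\beta$, the number $\bar\sigma$ lies between the solutions of $11\sigma^22^{-1/\sigma}=\gamma\beta$ and $\Theta(\sigma)=\gamma\beta$. Take logarithms, and use Proposition 5.1. ■

## 6 Concluding remarks

The condition $(\mathrm{DF})_r$ ensures a finite transition to steepest descent, but the worst-case duration of that transition depends on the shape of the potential. For $\gamma\beta<1$ and under (1.2), the Euclidean friction preserves the $O(R^2/k)$ guarantee of the gradient method. Coordinatewise soft thresholding loses it, by an amount that depends only on the product $\gamma\beta$.

Our lower bound concerns estimates that are uniform in $r$ and in the dimension. It does not contradict the asymptotic behavior on a fixed problem, which is that of the gradient method.

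Several questions are not settled here:

- Theorem 4.1 identifies the exponent, but does not exclude an improvement of Theorem 3.1 by a subpolynomial factor.
- Condition (1.2) and the step size condition of [4] both hold for small $h$, but neither implies the other. We do not know whether the upper bound extends to all the step sizes allowed in [4].
- For general even potentials, the exponent is determined only asymptotically as $\gamma\beta\to0$.
- The regime $\gamma\beta>1$ is not treated.
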